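# Doubly Robust Shape Regressions: A Sharp Variance Bound at the Linear Location Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional distribution can be estimated by linear quantile regression (QR) or by linear distribution regression (DR), and each method is generally biased when only the other model is true. We ask what it costs not to choose. We work at the linear location model, where both models hold if the DR link is the error distribution, and call an estimator doubly robust if local departures within either model leave the limit law of its error unchanged. Suppose that the link is logit, probit or complementary log-log, that the regressors are bounded, and that one of them has a nonzero slope and is continuously distributed given the others. We prove that, at every quantile level, the asymptotic variance of any doubly robust estimator, averaged over the regressors, is at least twice that of QR. If the regressors have a density bounded away from zero and infinity on a convex support, we give an estimator that attains the smallest possible factor. This factor tends to two as the slopes are scaled toward zero and to infinity as they are scaled up, although it equals one at zero slopes. The same variance bound limits the accuracy of one-sided confidence bounds valid under both models, including those computed after a pretest. The factor of two comes from complete monotonicity of the Mills ratios of the link. For other links the factor can be arbitrarily close to one.

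KEYWORDS: Distribution regression; quantile regression; double robustness; efficiency bound; Mills ratio.

JEL CLASSIFICATIONS: C14, C21, C25.

## 1 Introduction

An analyst who wants the whole conditional distribution of an outcome $Y$ given covariates $X$ usually starts by deciding which description of it to treat as linear. Quantile regression (QR), due to Koenker and Bassett (1978), takes the conditional quantile function (CQF) to be linear in the regressors. Distribution regression (DR), due to Foresi and Peracchi (1995) and developed by Chernozhukov, Fernández-Val and Melly (2013), takes a known transformation of the conditional distribution function (CDF) to be linear. Economic theory seldom says which is right.

Leorato and Peracchi (2015), building on Koenker, Leorato and Peracchi (2013), examine this decision near the logistic linear location model, where both specifications hold. They obtain the local asymptotic bias of the standard estimators. In their examples QR has the smaller integrated variance and is unaffected by non-logistic errors, while DR is unaffected by a monotone transformation of the outcome. One would like to improve on both, with a single estimator that is free of bias whenever either model is correct and is about as precise as QR.

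This paper determines how far such an improvement can go. Under standard conditions on the regressors the bias can be removed, but for each of the three usual links the integrated variance must at least double. The bound holds at every quantile level and every nonzero slope, and the constant two cannot be raised. It applies even when the slope is so small that the QR and DR estimators have almost the same variance.

The two papers just cited are the closest earlier work. They compare particular estimators, so they leave open what other estimators could achieve, for example those that combine the two fits or pool DR thresholds as in Hothorn, Kneib and Bühlmann (2014) and Spady and Stouli (2020). Rothe and Wied (2012) give specification tests that can guide the choice between the models. Kato and Sasaki (2026) separate the two models by showing that the unconditional quantile partial effect is root-$n$ estimable under QR but irregular under DR. We know of no earlier bound for the union of the two models.

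Our notion of double robustness, and the principle that a union of models has at their intersection the bound given by the sum of their tangent spaces, come from the missing-data literature (Robins and Rotnitzky 2001). Our main contribution is the comparison of this bound with the QR variance.

Throughout, the data are $n$ independent copies of $(X,Y)$. We write $\boldsymbol X=(1,X^\top)^\top\in\mathbb R^k$ and $\boldsymbol x=(1,x^\top)^\top$, so $k$ counts the constant, and $x$ ranges over the support $\mathscr X$ of $X$.

Section 2 defines doubly robust estimators and finds their smallest variance. Section 3 compares it with the variance of QR, and Section 4 concludes. Appendix A shows that a condition on the link is needed. Proofs are in Appendix B.

## 2 Doubly robust estimators

The linear QR model requires $Q(p\mid x)=\boldsymbol x^\top\gamma(p)$ for all $p$. The linear DR model with link $G$ requires $F(y\mid x)=G(\boldsymbol x^\top\vartheta(y))$ for all $y$. Both contain the linear location model

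$$Y=s(X)+U,\qquad s(x)=\boldsymbol x^\top\theta=\alpha+x^\top\beta, \tag{1}$$

where $U$ is independent of $X$ with distribution function $G$. The following assumptions are maintained everywhere.

**A.1:** $\mathscr X$ is compact and $P_X=\mathbb E\boldsymbol X\boldsymbol X^\top$ is nonsingular.

**A.2:** $G$ has a positive, infinitely differentiable density $g$ on $\mathbb R$.

Let $u_p=G^{-1}(p)$ and $v_p=p(1-p)/g(u_p)^2$. Under (1), the QR estimator of $Q(p\mid x)$ has asymptotic variance

$$V_Q(x,p)=v_p\,\boldsymbol x^\top P_X^{-1}\boldsymbol x,\qquad\text{so}\qquad \mathbb E\,V_Q(X,p)=k\,v_p. \tag{2}$$

### 2.1 Local departures

Let $a,b\colon\mathbb R\to\mathbb R^k$ be smooth with compact support. Keeping the law of $X$ fixed, define a *QR sequence* and a *DR sequence* of distributions by

$$Q_n(G(u)\mid x)=s(x)+u+n^{-1/2}\boldsymbol x^\top a(u), \tag{3}$$

$$F_n(y\mid x)=G\big(y-s(x)-n^{-1/2}\boldsymbol x^\top b(y)\big). \tag{4}$$

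For large $n$ these are proper conditional distributions. The first satisfies the QR model exactly, and the second satisfies the DR model exactly. In both cases the CQF is

$$Q_n(p\mid x)=s(x)+u_p+n^{-1/2}\Psi(x,u_p)+O(n^{-1}),$$

where the direction $\Psi(x,u)$ belongs, respectively, to

$$\mathscr T_Q=\{\boldsymbol x^\top a(u)\}\qquad\text{or}\qquad\mathscr T_D=\{\boldsymbol x^\top b(s(x)+u)\}.$$

For the logit link, Corollary 1 of Leorato and Peracchi (2015) implies that their QR estimators have no local bias on $\mathscr T_Q$ and that their DR estimators have none on $\mathscr T_D$.

We call an estimator $T_n$ of $Q(p\mid x)$ *doubly robust* at (1) if $\sqrt n\,(T_n-Q_n(p\mid x))$ has one and the same limit law under all sequences (3) and (4). We call it *DR-regular* if this holds under all sequences (4). Its asymptotic variance is the variance of that limit law. Any estimator that is regular in each of the two models is doubly robust at (1).

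### 2.2 The variance bound

The score and the information in the direction $\Psi$ are

$$S_\Psi(x,u)=-\frac{\partial_u[g(u)\Psi(x,u)]}{g(u)},\qquad I(\Psi)=\mathbb E\,|S_\Psi(X,U)|^2 .$$

Define

$$V(x,p)=\sup\big\{\Psi(x,u_p)^2\colon \Psi\in\mathscr T_Q+\mathscr T_D,\ I(\Psi)\le1\big\}, \tag{5}$$

and let $V_D(x,p)$ be the same supremum over $\mathscr T_D$ alone. Let $\Phi$ be the standard normal distribution function.

**Theorem 1** *Fix $x\in\mathscr X$ and $p\in(0,1)$.*

*(i) A doubly robust estimator of $Q(p\mid x)$ has asymptotic variance at least $V(x,p)$. A DR-regular estimator has asymptotic variance at least $V_D(x,p)$.*

*(ii) Let $0<\kappa<1$, and let $C_n$ be any statistics with $\liminf_n\Pr\{C_n\le Q_n(p\mid x)\}\ge1-\kappa$ under all sequences (3) and (4). Then, for every $\delta>0$,*

$$\inf\ \limsup_n\ \Pr\big\{C_n>Q_n(p\mid x)-\delta/\sqrt n\big\}\le\Phi\Big(\delta/\sqrt{V(x,p)}-\Phi^{-1}(1-\kappa)\Big),$$

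*where the infimum may be taken over the QR sequences alone or over the DR sequences alone.*

Part (i) carries over to estimators of the CDF at $y=s(x)+u_p$, with the bounds multiplied by $g(u_p)^2$.

Part (ii) uses the two-point argument of Donoho (1994) and Armstrong and Kolesár (2018). It requires only correct coverage, so it applies to confidence bounds based on pretests or model averaging.

### 2.3 An estimator that attains the bound

Let $\psi=g'/g$. The next assumption holds for the logit, probit and complementary log-log links.

**B.1:** $\mathbb E\sup_{|c|\le1}|\psi^{(j)}(U+c)|^4<\infty$ for $j=0,1,2$.

Let $\mathscr A$ be the Sobolev space of pairs $(a,b)$ that are square integrable together with their first four derivatives. Fix a target $(x_0,p)$. Define $m_\theta(x,y)$ and $e_\theta$ in $\mathscr A$ by

$$\langle m_\theta(x,y),(a,b)\rangle=-\boldsymbol x^\top\big[a'(u)+b'(y)+\psi(u)\big(a(u)+b(y)\big)\big],\qquad u=y-\boldsymbol x^\top\theta,$$

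$$\langle e_\theta,(a,b)\rangle=\boldsymbol x_0^\top\big[a(u_p)+b(\boldsymbol x_0^\top\theta+u_p)\big].$$

Let $\hat\theta$ be root-$n$ consistent under (1). Let $\bar m$ and $\hat\Sigma$ be the sample means of $m_{\hat\theta}(X_i,Y_i)$ and of its tensor square. The estimator is

$$\tilde Q_n=\boldsymbol x_0^\top\hat\theta+u_p+\big\langle e_{\hat\theta},(\hat\Sigma+\rho_n)^{-1}\bar m\big\rangle .$$

It takes one scoring step in the directions of both models at once, with ridge regularization as in Carrasco and Florens (2000).

**Theorem 2** *Suppose that B.1 holds, $V(x_0,p)<\infty$, $\rho_n\downarrow0$ and $n\rho_n^4\to\infty$. Then $\tilde Q_n$ is doubly robust at (1), with limit law $\mathscr N(0,V(x_0,p))$. Moreover, $\langle e_{\hat\theta},(\hat\Sigma+\rho_n)^{-1}e_{\hat\theta}\rangle$ is consistent for $V(x_0,p)$.*

Thus $\tilde Q_n$ and its Wald confidence bound attain the bounds involving $V$ in Theorem 1, without knowledge of $\theta$ or of the law of $X$. Theorem 4 below gives a simple condition for $V$ to be finite.

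The result is local. By contiguity it survives if $\tilde Q_n$ is replaced by another estimator whenever a test with vanishing size rejects (1), but we make no claim of uniformity over larger neighborhoods.

## 3 Asymptotic comparisons

### 3.1 Integrated variance

Our main result needs a condition on the two Mills ratios of the link.

**A.3:** There are measures $\nu_1,\nu_2$ on $[0,\infty)$ such that, for all $u$,

$$\frac{G(u)}{g(u)}=\int e^{\sigma u}\,\nu_1(d\sigma),\qquad \frac{1-G(u)}{g(u)}=\int e^{-\tau u}\,\nu_2(d\tau).$$

The three usual links satisfy it:

| Link | $G(u)$ | $G/g$ | $(1-G)/g$ |
|---|---|---|---|
| Logit | $(1+e^{-u})^{-1}$ | $1+e^{u}$ | $1+e^{-u}$ |
| Probit | $\Phi(u)$ | $\int_0^\infty e^{\sigma u-\sigma^2/2}d\sigma$ | $\int_0^\infty e^{-\tau u-\tau^2/2}d\tau$ |
| Complementary log-log | $1-\exp(-e^u)$ | $\sum_{j\ge0}e^{ju}/(j+1)!$ | $e^{-u}$ |

For $z\in\mathbb C$, consider the space of functions on $\mathscr X$

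$$L_z=\big\{\boldsymbol x^\top a+e^{zs(x)}\boldsymbol x^\top b\colon a,b\in\mathbb C^k\big\},$$

and let $r=\max_z\dim L_z$. Then $k\le r\le2k$.

**Theorem 3** *If A.3 holds then, for every $\theta$ and every $p\in(0,1)$:*

*(i) $\mathbb E\,V(X,p)\ge r\,v_p$.*

*(ii) $\mathbb E\,V_D(X,p)\ge k\,v_p$.*

If $\beta=0$ or the design is saturated, then $r=k$. One relevant continuous regressor is enough to give $r=2k$.

**Corollary 1** *Suppose that A.3 holds and that some component of $X$ has a nonzero slope and a nonatomic conditional distribution given the other components. Then, for every $p\in(0,1)$,*

$$\mathbb E\,V(X,p)\ \ge\ 2\,\mathbb E\,V_Q(X,p).$$

The logit case gives a simple statement for the CDF, because $g(u_p)^2v_p=g(u_p)$. Integrated over $y\in\mathbb R$ and averaged over $X$, the asymptotic variance of the QR estimator of $F(y\mid x)$ is $k$. Under the conditions of the corollary, that of a doubly robust estimator is at least $2k$.

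Part (ii) of the theorem shows that the variance ranking found by Leorato and Peracchi (2015) is a property of the DR model. However the thresholds are pooled, a DR-regular estimator cannot have a smaller integrated variance than QR at (1).

The idea of the proof is as follows. The empirical quantile process of $U$ has limiting covariance

$$K(u,v)=\frac{G(u\wedge v)\,[1-G(u\vee v)]}{g(u)g(v)} .$$

This is not stationary. In the logit case, however,

$$K(u,v)=1+e^{-|u-v|}+\big(e^{(u+v)/2}+e^{-(u+v)/2}\big)e^{-|u-v|/2},$$

so the process is a superposition of the functions $e^{zu}$, $z\in\mathbb C$, with uncorrelated coefficients. Assumption A.3 gives such a representation in general. Covariances of this type were studied by Getoor (1956) and Michálek (1988).

Now consider a departure of the form $\ell(x)e^{zu}$. The QR model allows $\ell(x)=\boldsymbol x^\top a$, and the DR model allows $\ell(x)=e^{zs(x)}\boldsymbol x^\top b$. At each complex frequency a doubly robust estimator must therefore fit $r$ regressors where QR fits $k$.

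### 3.2 Weak and strong regressors

To show that the constant in Corollary 1 is the best possible, we restrict the design.

**B.2:** $\mathscr X$ is convex with nonempty interior, and $X$ has a density on $\mathscr X$ that is bounded away from zero and infinity.

Fix $\beta_0\ne0$. Let $L^*$ be the span of the components of $\boldsymbol x$, the components of $(x^\top\beta_0)x$, and $(x^\top\beta_0)^3$. Under B.2 it has dimension $2k$. Its leverage function is $h^*(x)=\sup\{\ell(x)^2\colon\ell\in L^*,\ \mathbb E\,\ell(X)^2\le1\}$.

**Theorem 4** *Suppose that B.2 holds, fix $p\in(0,1)$, and let $\beta=t\beta_0$ with $t>0$.*

*(i) For each $t$, $V(\cdot,p)$ is bounded on $\mathscr X$.*

*(ii) If A.3 holds then, as $t\downarrow0$, $\mathbb E\,|V(X,p)-v_ph^*(X)|\to0$. In particular,*

$$\frac{\mathbb E\,V(X,p)}{\mathbb E\,V_Q(X,p)}\to2 .$$

*(iii) If $J=\mathbb E\,\psi(U)^2<\infty$ and the density of $X^\top\beta_0$ is bounded by $D$, then $V(x,p)\ge V_D(x,p)\ge t/(2D\sqrt J)$ for all $x\in\mathscr X$.*

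For small slopes, double robustness therefore costs as much as adding to a quantile regression the interactions of the regressors with the index, and the cube of the index. With a single regressor, the cost is that of fitting a cubic in place of a line.

At $\beta=0$ we have $\mathscr T_D=\mathscr T_Q$ and QR is itself doubly robust, so the cost is discontinuous there. The asymptotic variance of the usual logit DR estimator tends to $V_Q$ as $t\downarrow0$. In this limit the doubling is relative to both standard estimators.

## 4 Conclusions

Near the linear location model, and for regular designs, one estimator can be free of first-order bias under both the QR and the DR specification. With the logit, probit or complementary log-log link, bounded regressors and one relevant continuous regressor, every such estimator has at least twice the integrated asymptotic variance of QR. For the designs of Section 3.2, the best factor approaches two for weak regressors and grows without bound for strong ones.

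The doubling refers to the average over the regressors, and we do not claim it at each value of $x$. Nor is it a bound on the mean squared error of estimators that accept some local bias. Theorem 1(ii) shows, however, that such estimators cannot yield valid one-sided confidence bounds with better worst-case accuracy.

## A Other link functions

One might suspect that the factor of two merely counts unknown functions, of which there are $k$ in each model. If so, it would hold for every link. It does not.

For $\delta>0$, let $G_\delta$ be a distribution function that equals the logistic one outside $(-1/12,1/12)$ and has a smooth, positive, symmetric density with $g_\delta(0)=\delta$. It satisfies A.2 and B.1.

**Theorem 5** *Let $X$ be uniform on $[0,1]$, $\alpha=0$, $\beta=1$ and $G=G_\delta$. There is a constant $C$, independent of $\delta$, such that*

$$V(x,1/2)\le(1+C\delta)^2\,V_Q(x,1/2)\qquad\text{for all }x\in[0,1].$$

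Here $r=2k$, yet double robustness at the median is almost free when $\delta$ is small.

## B Proofs

### Preliminaries

Let $\mathscr H$ be the space of locally absolutely continuous functions $\varphi\colon\mathbb R\to\mathbb C$ such that $g\varphi$ vanishes at $\pm\infty$ and

$$\|\varphi\|^2=\int|(g\varphi)'|^2/g<\infty .$$

Thus $I(\Psi)=\mathbb E\|\Psi(X,\cdot)\|^2$. Setting $\bar\varphi(p)=g(u_p)\varphi(u_p)$ gives $\|\varphi\|^2=\int_0^1|\bar\varphi'|^2$ and $\bar\varphi(0)=\bar\varphi(1)=0$. The latter space has reproducing kernel $p\wedge p'-pp'$, so $\mathscr H$ has reproducing kernel $K$, with $K(u_p,u_p)=v_p$. Since $K$ is locally Lipschitz,

$$|\varphi(u)|^2\le K(u,u)\|\varphi\|^2,\qquad|\varphi(u)-\varphi(v)|\le C|u-v|^{1/2}\|\varphi\|, \tag{6}$$

the second inequality holding for $u,v$ in a compact set.

Fix a smooth, compactly supported $\chi\colon\mathbb R\to[0,1]$ equal to one on $[-1,1]$, and let $\chi_N=\chi(\cdot/N)$.

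### Theorem 1

Write $\varepsilon=n^{-1/2}$. Under (3) or (4), the conditional density of $Y$ is smooth in $(\varepsilon,x,y)$ and equals $g(y-s(x))$ for $y$ outside a compact set. Its ratio to $g(y-s(x))$ is therefore $1+\varepsilon S_\Psi+O(\varepsilon^2)$ uniformly. Hence, under (1), the log-likelihood ratio of the sample is

$$\Delta_n(\Psi)-I(\Psi)/2+o_p(1),\qquad\Delta_n(\Psi)=n^{-1/2}\sum_iS_\Psi(X_i,U_i).$$

(i) Suppose that the limit law has finite variance, and take $\Psi_1\in\mathscr T_Q$ and $\Psi_2\in\mathscr T_D$. Under (1) and along a subsequence,

$$\big(\sqrt n(T_n-s(x)-u_p),\ \Delta_n(\Psi_1),\ \Delta_n(\Psi_2)\big)\Rightarrow(Z,\Delta_1,\Delta_2).$$

Consider the sequence with direction $c\Psi_j$. By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), the first coordinate then converges to the law of $Z$ reweighted by $\exp(c\Delta_j-c^2I(\Psi_j)/2)$. By double robustness this is also the law of $Z+c\Psi_j(x,u_p)$. Thus

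$$\mathbb E\big[Z\exp(c\Delta_j-c^2I(\Psi_j)/2)\big]=\mathbb EZ+c\Psi_j(x,u_p).$$

Since $Z$ is square integrable and $\Delta_j$ is Gaussian, we may differentiate at $c=0$ to get $\operatorname{Cov}(Z,\Delta_j)=\Psi_j(x,u_p)$. Add the two identities and apply the Cauchy–Schwarz inequality. For $\Psi=\Psi_1+\Psi_2$ this gives $\Psi(x,u_p)^2\le\operatorname{Var}(Z)\,I(\Psi)$. For a DR-regular estimator, take $\Psi_1=0$.

(ii) Fix $\delta'>\delta$ and $0<V'<V(x,p)$. Choose $\Psi=\Psi_1+\Psi_2$ with $\Psi(x,u_p)=\delta'$ and $I(\Psi)\le\delta'^2/V'$. Let $Q_n^Q$ be the target under the QR sequence with direction $\Psi_1$, and $Q_n^D$ the target under the DR sequence with direction $-\Psi_2$. Then $\sqrt n(Q_n^Q-Q_n^D)\to\delta'$.

For large $n$, the event $\{C_n>Q_n^Q-\delta/\sqrt n\}$ implies $C_n>Q_n^D$. Its probability under the DR sequence is therefore at most $\kappa+o(1)$. Under that sequence, the log-likelihood ratio of the QR sequence to the DR sequence converges to $\mathscr N(-I(\Psi)/2,I(\Psi))$. By the Neyman–Pearson lemma, the probability of the event under the QR sequence is at most

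$$\Phi\big(\sqrt{I(\Psi)}-\Phi^{-1}(1-\kappa)\big)+o(1).$$

Let $\delta'\downarrow\delta$ and $V'\uparrow V(x,p)$. The argument is symmetric in the two models. ∎

### Theorem 2

Work under (1) and write $V=V(x_0,p)$. Let $M\colon\mathscr A\to L^2$ be the bounded operator that sends $(a,b)$ to its score $\langle m_\theta(X,Y),(a,b)\rangle$, and let $\Sigma=M^*M$. Scores have mean zero.

By (5) and the Riesz theorem, there is $\xi$ in the closure of the scores of $\mathscr T_Q+\mathscr T_D$ with $\mathbb E\xi^2=V$ and $\mathbb E\,\xi S_\Psi=\Psi(x_0,u_p)$ for all $\Psi\in\mathscr T_Q+\mathscr T_D$. Smooth compactly supported pairs are dense in $\mathscr A$, so $M^*\xi=e_\theta$.

Let $S_0=-\boldsymbol X\psi(U)$ be the score for $\theta$. Taking $a=\chi_Nc$ with $c\in\mathbb R^k$ and $b=0$, and letting $N\to\infty$, gives $\mathbb E\,\xi S_0=\boldsymbol x_0$. Because $\xi$ lies in the closure of the range of $M$, the spectral theorem gives

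$$\xi_\rho:=M(\Sigma+\rho)^{-1}e_\theta=MM^*(MM^*+\rho)^{-1}\xi\to\xi\quad\text{in }L^2\text{ as }\rho\downarrow0 .$$

Derivatives of order at most three are uniformly bounded on the unit ball of $\mathscr A$. So $e_\theta$ is Lipschitz in $\theta$. By B.1, $m_\theta$ has a first-order Taylor expansion in $\theta$ whose coefficients and quadratic remainder have envelopes with finite fourth moments. Chebyshev's inequality in Hilbert space then gives $\|\hat\Sigma-\Sigma\|=O_p(n^{-1/2})$ and

$$\bar m=n^{-1}\sum_im_\theta(X_i,Y_i)+(\mathbb E\,\partial_\theta m_\theta)(\hat\theta-\theta)+O_p(n^{-1}).$$

Moreover, $\mathbb E\,\partial_\theta m_\theta=-\mathbb E\,m_\theta S_0^\top$. Indeed, when applied to a pair $(a,b)$ with direction $\Psi$, both sides reduce by integration by parts to $\mathbb E[\psi'(U)\Psi(X,U)\boldsymbol X^\top]$.

Both resolvents have norm at most $1/\rho_n$, and their difference is $O_p(n^{-1/2}\rho_n^{-2})$. Consequently,

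$$\sqrt n\big(\tilde Q_n-s(x_0)-u_p\big)=n^{-1/2}\sum_i\xi_{\rho_n}(X_i,Y_i)+\big(\boldsymbol x_0-\mathbb E\,\xi_{\rho_n}S_0\big)^\top\sqrt n(\hat\theta-\theta)+O_p(n^{-1/2}\rho_n^{-2}).$$

The right side is $n^{-1/2}\sum_i\xi(X_i,Y_i)+o_p(1)$. By Le Cam's third lemma, it converges to $\mathscr N(\Psi(x_0,u_p),V)$ under a sequence with direction $\Psi$. This proves double robustness.

The same bounds show that the variance estimator equals $\mathbb E\,\xi\xi_{\rho_n}+o_p(1)=V+o_p(1)$. By contiguity this also holds under (3) and (4). ∎

### Theorem 3

*Step 1. Representation of $K$.* For $u\le v$, Assumption A.3 gives $K(u,v)=\iint e^{\sigma u-\tau v}\nu_1(d\sigma)\nu_2(d\tau)$. Hence, for all $u$ and $v$,

$$K(u,v)=\iint e^{(\sigma-\tau)(u+v)/2}\,e^{-(\sigma+\tau)|u-v|/2}\,\nu_1(d\sigma)\nu_2(d\tau).$$

The measures $\nu_1,\nu_2$ are finite, as is seen by setting $u=0$ in A.3. Let $\mu$ be the image of the product of $\nu_1$, $\nu_2$ and the standard Cauchy law under

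$$(\sigma,\tau,c)\mapsto z=\frac{\sigma-\tau}2+i\,\frac{\sigma+\tau}2\,c .$$

The Cauchy characteristic function gives

$$K(u,v)=\int e^{zu+\bar zv}\,\mu(dz). \tag{7}$$

The measure $\mu$ is finite and has no atom except possibly at $0$.

For $f\in L^2(\mu)$, put $\varphi_f(u)=\int f(z)e^{zu}\mu(dz)$. Then

$$\varphi_f\in\mathscr H,\qquad\|\varphi_f\|\le\|f\|_{L^2(\mu)}. \tag{8}$$

This follows from (7) by a standard argument (Aronszajn 1950). If $f(z)=\sum_jc_je^{\bar zv_j}$, then $\varphi_f=\sum_jc_jK(\cdot,v_j)$ and the two norms agree. The equality extends to the closed span of such $f$, because convergence in either norm implies pointwise convergence of $\varphi_f$. On the orthogonal complement of that span, $\varphi_f=0$.

*Step 2. Moving the atom.* The space $L_0$ has dimension only $k$, so an atom at $0$ needs care. For $\omega>0$, let $\mu_\omega$ be obtained from $\mu$ by moving the mass $m_0=\mu(\{0\})$ to $i\omega$. We claim that

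$$\Big\|\int f(z)e^{z\,\cdot}\,\mu_\omega(dz)\Big\|\le(1+\eta_\omega)\|f\|_{L^2(\mu_\omega)}, \tag{9}$$

where $\eta_\omega$ does not depend on $f$ and tends to zero as $\omega\downarrow0$.

If $m_0=0$, this is (8). Otherwise, (8) applied to the indicator of $\{0\}$ shows that $1\in\mathscr H$. Thus $\int g'^2/g<\infty$, and by dominated convergence

$$\|e^{i\omega\,\cdot}-1\|^2\le2\int|e^{i\omega u}-1|^2\,\frac{g'(u)^2}{g(u)}\,du+2\omega^2\to0 .$$

Let $\tilde f$ equal $f$ off $0$, with $\tilde f(0)=f(i\omega)$. Then $\|\tilde f\|_{L^2(\mu)}=\|f\|_{L^2(\mu_\omega)}$, and the function on the left of (9) is $\varphi_{\tilde f}+m_0f(i\omega)(e^{i\omega\,\cdot}-1)$. So (9) holds with $\eta_\omega=\sqrt{m_0}\,\|e^{i\omega\,\cdot}-1\|$.

*Step 3. Directions without compact support.* By A.3, $G/g$ is nondecreasing and $(1-G)/g$ is nonincreasing. Hence $g(u_p)\ge c\min(p,1-p)$ for some $c>0$. Hardy's inequality then gives, for $\varphi\in\mathscr H$,

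$$\int|\varphi|^2g=\int_0^1\frac{|\bar\varphi(p)|^2}{g(u_p)^2}\,dp\le C\|\varphi\|^2 .$$

For each real $s$,

$$\|(1-\chi_N(s+\cdot))\varphi\|^2\le2\int_{|s+u|>N}\frac{|(g\varphi)'|^2}{g}\,du+\frac{2\sup|\chi'|^2}{N^2}\int|\varphi|^2g .$$

The right side tends to zero as $N\to\infty$. It is also at most $C'\|\varphi\|^2$, uniformly in $s$ and $N\ge1$.

Now let $a,b\colon\mathbb R\to\mathbb C^k$ be smooth. Suppose that $\boldsymbol x^\top a$ and $\boldsymbol x^\top b(s(x)+\cdot)$ belong to $\mathscr H$, with norms bounded over $x\in\mathscr X$, and let $\Psi(x,\cdot)$ be their sum. Replacing $(a,b)$ by $(\chi_Na,\chi_Nb)$ gives functions $\Psi_N$ whose real and imaginary parts lie in $\mathscr T_Q+\mathscr T_D$. They converge to $\Psi$ pointwise, and $I(\Psi_N-\Psi)\to0$ by dominated convergence. Therefore, whenever $V(x_0,p)<\infty$,

$$|\Psi(x_0,u_p)|^2\le V(x_0,p)\,I(\Psi). \tag{10}$$

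*Step 4. A pointwise bound.* Fix $x_0\in\mathscr X$ with $V(x_0,p)<\infty$. A continuous function that vanishes almost surely vanishes on $\mathscr X$, so $\mathbb E\,\ell_1(X)\overline{\ell_2(X)}$ is an inner product on $L_z$. Take an orthonormal basis $(\ell_j)$ and set

$$k_z(x)=\sum_j\ell_j(x)\overline{\ell_j(x_0)},\qquad h_z(x)=\sum_j|\ell_j(x)|^2 .$$

Neither function depends on the basis, and

$$k_z(x_0)=\mathbb E|k_z(X)|^2=h_z(x_0),\qquad\mathbb E\,h_z(X)=\dim L_z .$$

Write $k_z(x)=\boldsymbol x^\top a_z+e^{zs(x)}\boldsymbol x^\top b_z$. Using the Moore–Penrose inverse of the Gram matrix of the $2k$ generators, we can take $a_z,b_z$ Borel in $z$. The same formula shows that $h_z(x)$ is jointly Borel.

Let $Z_N=\{z\colon|z|+|a_z|+|b_z|\le N\}$ and define

$$\Psi(x,u)=\int_{Z_N}e^{\bar zu_p}\,k_z(x)\,e^{zu}\,\mu_\omega(dz).$$

This equals $\boldsymbol x^\top a(u)+\boldsymbol x^\top b(s(x)+u)$ for the smooth functions

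$$a(u)=\int_{Z_N}e^{\bar zu_p}a_ze^{zu}\mu_\omega(dz),\qquad b(y)=\int_{Z_N}e^{\bar zu_p}b_ze^{zy}\mu_\omega(dz).$$

By (9), the conditions of Step 3 hold. Put $B_N=\int_{Z_N}|e^{zu_p}|^2h_z(x_0)\mu_\omega(dz)$. Then $\Psi(x_0,u_p)=B_N$. Applying (9) for each $x$, squaring and taking expectations gives $I(\Psi)\le(1+\eta_\omega)^2B_N$. Substitute in (10) and let $N\to\infty$ to obtain

$$V(x_0,p)\ge(1+\eta_\omega)^{-2}\int|e^{zu_p}|^2\,h_z(x_0)\,\mu_\omega(dz). \tag{11}$$

This holds trivially when $V(x_0,p)=\infty$.

*Step 5. Averaging.* By the definition of $r$, there are $r$ generators and $r$ points of $\mathscr X$ whose matrix of values is nonsingular for some $z$. Its determinant is entire in $z$, so $\dim L_z=r$ outside a discrete set. Choose $\omega$ with $i\omega$ outside this set. Then $\dim L_z=r$ for $\mu_\omega$-almost every $z$.

The function $V(\cdot,p)$ is lower semicontinuous, hence measurable. Integrating (11) over $x_0$ and using (7) gives

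$$\mathbb E\,V(X,p)\ge\frac{r}{(1+\eta_\omega)^2}\int|e^{zu_p}|^2\mu_\omega(dz)=\frac{r\,v_p}{(1+\eta_\omega)^2}.$$

Letting $\omega\downarrow0$ proves (i).

For (ii), repeat Steps 3–5 with $a=0$ and with $L_z$ replaced by $\{e^{zs(x)}\boldsymbol x^\top b\colon b\in\mathbb C^k\}$, which has dimension $k$ for every $z$. ∎

### Corollary 1

Let the component in question be $X_1$. Take $z\ne0$ and suppose that $\boldsymbol x^\top a+e^{zs(x)}\boldsymbol x^\top b=0$ on $\mathscr X$. For almost every value of the other components, the left side is an entire function of $x_1$ with uncountably many zeros, so it vanishes identically.

Since $e^{z\beta_1x_1}$ is not a rational function, both $\boldsymbol x^\top a$ and $\boldsymbol x^\top b$ vanish identically in $x_1$. Hence $\boldsymbol X^\top a=\boldsymbol X^\top b=0$ almost surely, and $a=b=0$ by A.1. So $r=2k$, and the result follows from Theorem 3 and (2). ∎

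### Theorem 4

(i) Let $\Psi\in\mathscr T_Q+\mathscr T_D$ with $I(\Psi)\le1$, and put $m(x)=\|\Psi(x,\cdot)\|$. By B.2, $\int_{\mathscr X}m(x)\,dx\le C$. Define the commuting difference operators

$$D_h\Psi(x,u)=\Psi(x+h,u)-\Psi(x,u),\qquad\tilde D_h\Psi(x,u)=\Psi(x+h,u-h^\top\beta)-\Psi(x,u).$$

A product of two operators of the first kind annihilates $\mathscr T_Q$. A product of two of the second kind annihilates $\mathscr T_D$. Hence $D_h^2\tilde D_l^2\Psi=0$ for all $h,l$, an identity familiar from blending-function interpolation (Gordon 1971). With $(c_0,c_1,c_2)=(1,-2,1)$, it reads

$$\Psi(x,u_p)=-\sum_{(i,j)\ne(0,0)}c_ic_j\,\Psi(x+ih+jl,\ u_p-jl^\top\beta). \tag{12}$$

Take $h=(\zeta-x)/4$ and $l=(\zeta'-x)/4$, with $\zeta,\zeta'$ independent and uniform on $\mathscr X$. By convexity, $x_{ij}=x+ih+jl\in\mathscr X$. For $(i,j)\ne(0,0)$, the density of $x_{ij}$ is a fixed bounded density translated by $(1-(i+j)/4)x$.

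Taking expectations in (12) and using (6) gives $|\Psi(x,u_p)|\le C\int_{\mathscr X}m\le C'$. The constant is uniform over $x\in\mathscr X$, over $\Psi$, and over bounded sets of $t$.

(ii) Take any $t_N\downarrow0$ and corresponding directions $\Psi_N$ with $I(\Psi_N)\le1$. Let $\varphi_N=\Psi_N(\cdot,u_p)$. We show that a subsequence of $\varphi_N$ converges uniformly on $\mathscr X$ to an element of $L^*$.

By (6), dropping the shifts in the second argument of (12) changes its expectation by $O(t_N^{1/2})$. Thus, uniformly in $x$,

$$\varphi_N(x)=-\sum_{(i,j)\ne(0,0)}c_ic_j\,\mathbb E\,\varphi_N(x_{ij})+O(t_N^{1/2}).$$

The $\varphi_N$ are uniformly bounded by (i), and translation is continuous in $L^1$. So the sums on the right are equicontinuous in $x$. By the Arzelà–Ascoli theorem, a subsequence of $\varphi_N$ converges uniformly to a continuous function $\varphi$.

If $e^\top\beta_0=0$, then $D_e=\tilde D_e$. Hence

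$$D_h^2\tilde D_l^2\Psi_N=0,\qquad D_eD_h\tilde D_l\Psi_N=0,\qquad D_e^2\Psi_N=0 .$$

Fix $h,l,e$, and restrict $x$ so that all points involved lie in $\mathscr X$. By (6), replacing $\tilde D_l$ by $D_l$ at $u=u_p$ changes these expressions by $O(t_N^{1/2})$ in $L^1(dx)$. So $\varphi$ satisfies the three equations with $D_l$ in place of $\tilde D_l$. Letting the increments shrink gives, in the sense of distributions on the interior of $\mathscr X$,

$$\partial_h^4\varphi=0,\qquad\partial_e\partial_h\partial_l\varphi=0,\qquad\partial_e^2\varphi=0$$

for all $h,l$ and all $e\perp\beta_0$. By the first equation, $\varphi$ is a polynomial of degree at most three. By the second, its cubic part is a multiple of $(x^\top\beta_0)^3$. By the third, its quadratic part vanishes on $\beta_0^\perp$ and so is divisible by $x^\top\beta_0$. Therefore $\varphi\in L^*$.

Let $\Pi$ be the least-squares projection on $L^*$ under the law of $X$. It is bounded in the uniform norm. Since the sequence above was arbitrary, $\Psi(\cdot,u_p)-\Pi\Psi(\cdot,u_p)\to0$ as $t\downarrow0$, uniformly on $\mathscr X$ and over $I(\Psi)\le1$. By (6),

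$$|\Pi\Psi(\cdot,u_p)(x)|^2\le h^*(x)\,\mathbb E\,\Psi(X,u_p)^2\le v_ph^*(x).$$

Hence $V(x,p)\le v_ph^*(x)+o(1)$ uniformly in $x$. On the other hand, Corollary 1 gives $\mathbb E\,V(X,p)\ge2kv_p=v_p\,\mathbb E\,h^*(X)$. The two inequalities together imply convergence in mean.

(iii) Take $\Psi(x,u)=b_0(s(x)+u)$ with $b_0$ scalar, smooth and compactly supported. The density of $s(X)$ is at most $D/t$, and $\mathbb E\,\psi(U)=0$. So

$$I(\Psi)\le\frac Dt\iint\big(b_0'(y)+\psi(u)b_0(y)\big)^2g(u)\,du\,dy=\frac Dt\int\big(b_0'^2+Jb_0^2\big).$$

For a given $x_0$, let $b_0$ approach $\exp(-\sqrt J\,|y-s(x_0)-u_p|)$ in the first-order Sobolev norm. Then $\Psi(x_0,u_p)\to1$ and the last integral tends to $2\sqrt J$. This gives the bound on $V_D(x_0,p)$. ∎

### Theorem 5

Constants in this proof do not depend on $\delta$. Let $\Psi\in\mathscr T_Q+\mathscr T_D$ with $I(\Psi)\le1$, and put $m(x)=\|\Psi(x,\cdot)\|$, so that $\int_0^1m\le1$. We have

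$$\Psi(y-u,u)=\big[a_0(u)+(y-u)a_1(u)\big]+\big[b_0(y)+(y-u)b_1(y)\big].$$

The first bracket is affine in $y$ and the second is affine in $u$. Fix a bounded function $w$ supported on $[-1/3,-1/12]$ with $\int w=1$ and $\int uw(u)\,du=0$. The second bracket then cancels from

$$\Psi(y,0)-\int\Psi(y-u,u)\,w(u)\,du,$$

so this difference is affine in $y$.

For $y\in[0,2/3]$ and $u$ in the support of $w$, we have $y-u\in[0,1]$, and $K(u,u)$ takes its logistic value. By (6), the integral is at most $C\int_0^1m\le C$ in absolute value. So $\Psi(\cdot,0)$ is within $C$ of an affine function on $[0,2/3]$. Using $w(-u)$ gives the same conclusion on $[1/3,1]$.

The two affine functions differ by at most $2C$ on $[1/3,2/3]$, and hence by at most $6C$ on $[0,1]$. It follows that $\Psi(\cdot,0)$ is uniformly within a constant $C'$ of its least-squares projection on the affine functions.

By (6), that projection is at most $V_Q(x,1/2)^{1/2}$ in absolute value at $x$. Therefore $V(x,1/2)^{1/2}\le V_Q(x,1/2)^{1/2}+C'$. The result follows because $V_Q(x,1/2)\ge v_{1/2}=1/(4\delta^2)$. ∎
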